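\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\se}{\mathsf e}
\newcommand{\sd}{\mathsf d}
\newcommand{\su}{\mathsf u}
\newcommand{\co}{\mathsf c}
\newcommand{\si}{\mathsf s}
\DeclareMathOperator*{\osc}{osc}
\title{Equilibrium Portfolios with a Moving Target:\\ Convex Utilities in Deterministic Markets\\ and Even Powers in Factor Markets}
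\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the moving target portfolio problem of Jin and Yang when the market price of risk is bounded and bounded away from zero. We seek open-loop equilibria in which the target is enforced by an adapted Lagrange multiplier. In a deterministic market we find one for every convex utility function of polynomial growth. In a market driven by a nondegenerate diffusion factor we prove that one exists for every even power. Both results allow any horizon and any bounded deterministic required return. For the fourth power we also prove uniqueness in two settings. In an arbitrary adapted market, under an explicit smallness condition on the target, exactly one equilibrium exists. For a uniformly elliptic factor with bounded coefficients, on any horizon, exactly one equilibrium has positive wealth and a bounded conditional third moment of growth. We also decide when the ODE conditions of Jin and Yang can be met.
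\end{abstract}

\tableofcontents

\section{Introduction}

When an investor's objective changes with her current wealth, dynamic programming fails, and one looks for an equilibrium among her successive selves. Hu, Jin and Zhou \cite{HJZ} developed the open-loop form of this idea for linear-quadratic problems. Jin and Yang \cite{JY} applied it to an investor who minimizes $\E_t[h(X_T-\E_tX_T)]$ subject to the moving target $\E_tX_T=X_te^{\int_t^T\mu_sds}$. They proved a sufficient equilibrium condition and deduced conditional existence theorems. For $h(x)=x^2/2$ they need a suitable deterministic multiplier. For $-x^3/3$ and $x^4/4$ they need a deterministic market and a solution of a singular ODE system, whose solvability they leave open. For $-x^3/3$ and $x^-$ they exhibit an equilibrium for one required return each.

He and Jiang \cite{HJ} later solved the variance case in closed form, for several moving targets, in a deterministic market. Higher central moments without a target were treated by Wang, Liu, Bensoussan, Yiu and Wei \cite{WLBYW}. For random coefficients, Wang, Liu and Wei \cite{WLW} characterize equilibria by a system of backward stochastic differential equations (BSDEs) and solve a mean--variance--skewness case. Liang, Xia and Yuan \cite{LXY} solve a quadratic BSDE system arising from weighted utility. We know of no earlier existence theorem for the moving target problem with a non-quadratic $h$ in a random market.

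In this paper we replace the conditional theorems of \cite{JY} by existence theorems whose hypotheses concern only the data. We add the assumption that the market price of risk $\theta$ is bounded away from zero. We keep the spike variations of \cite{JY}, test them at almost every time, and let the multiplier be adapted. If $|\theta|$ is deterministic, one fractional Kelly portfolio is an equilibrium for every convex $h$ of polynomial growth and for $-x^3/3$ (Theorem \ref{thm:det}). Our main result is that an equilibrium exists for every even power, every horizon and every bounded deterministic $\mu$ when $\theta$ is a continuous function of a nondegenerate diffusion (Theorem \ref{thm:main}).

For $x^4/4$ and an arbitrary adapted $\theta$ with $\int_0^T(\mu-r)^2|\theta|^{-2}dt\le1/400$, we prove that exactly one equilibrium exists (Theorem \ref{thm:small}). For a uniformly elliptic factor with bounded coefficients, uniqueness holds on every horizon among equilibria with positive wealth and a bounded conditional third moment of growth (Theorem \ref{thm:unique}). We also show that the hypothesis of the cubic theorem of \cite{JY} holds for only one required return, and that of its quartic theorem never holds (Proposition \ref{prop:ode}).

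Our BSDE system has the triangular structure of Bensoussan and Frehse \cite{BF}, for which Xing and \v Zitkovi\'c \cite{XZ} built a Markovian theory. Their theorems do not apply directly, because our generator is singular at the terminal value and a priori bounds must first be found. Our H\"older estimate follows the method of Jackson \cite{Ja}. Differentiating in the terminal value is an idea from the theory of martingales on manifolds; see Arnaudon \cite{Ar}. The main new estimates are Propositions \ref{prop:apriori}, \ref{prop:region} and \ref{prop:gap}.

Section 2 sets up the problem and characterizes equilibria for polynomial $h$. Section 3 treats deterministic markets, Section 4 even powers, and Section 5 the fourth power. Section 6 lists what remains open.

\section{Problem setting}

\subsection{Notation}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. If $dU=D\,dt+Z\cdot dW$, we call $D$ the drift and $Z$ the volatility of $U$. Let $\mathcal H^m$ be the set of progressive $u$ with $\E(\int_0^T|u|^2dt)^{m/2}<\infty$. With $\tau$ ranging over stopping times, put
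\[
\|\psi\|_*=\sup_\tau\Big\|\E_\tau\int_\tau^T|\psi|\,dt\Big\|_\infty,\qquad \|Z\|_{\bmo}=\big\||Z|^2\big\|_*^{1/2}.
\]
The constant $C$ may change from line to line.

\begin{fact}[Kazamaki \cite{Ka}, Chapters 2 and 3]\label{fact:bmo}
Let $\|\eta\|_{\bmo}\le L$. Then $\E_\tau(\int_\tau^T|\eta|^2dt)^j\le j!L^{2j}$ for all $j$, and $d\PP^\eta=\mathcal E(\int\eta\cdot dW)_T\,d\PP$ defines a probability. The norm $\|\psi\|_*$ computed under $\PP^\eta$ is at most $C(L)\|\psi\|_*$.
\end{fact}

We use two consequences. First, Chebyshev's inequality for $\log(d\PP^\eta/d\PP)$ bounds $\PP^\eta(A)$ below by a positive number depending only on $L$ and on a positive lower bound for $\PP(A)$. Second, if a bounded scalar $U$ on $[t_0,t_1]$ has $|D|\le\Lambda|Z|+|\psi|$ with $\|\Lambda\|_{\bmo}\le L$, then
\begin{equation}\label{eq:lin}
\|U\|_\infty+\|Z\|_{\bmo}\le C(L)\big(\|U_{t_1}\|_\infty+\|\psi\|_*\big).
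\end{equation}
Indeed, a change of measure removes the term $\Lambda|Z|$ and bounds $U$, and It\^o's formula for $U^2$ then bounds $Z$.

\subsection{The problem and its feasible controls}

Wealth satisfies $dX=(rX+\pi^\top\sigma\theta)dt+\pi^\top\sigma\,dW$ with $X_0>0$. The interest rate $r$ and the required return $\mu$ are bounded and deterministic, and $\sigma,\sigma^{-1}$ are bounded. The process $\theta$ is progressive, and throughout
\[
0<\theta_{\min}\le|\theta_t|\le\theta_{\max}.
\]
As in \cite{JY}, we call $h$ a utility function although it is minimized. We assume $|h(x)|\le C(1+|x|^m)$ for an integer $m\ge2$. Put $\hat r=r-\mu$, $Y_t=X_te^{\int_t^T\mu}$ and $u_t=e^{\int_t^T\mu}\sigma_t^\top\pi_t$. Then
\[
dY=(\hat rY+u\cdot\theta)dt+u\cdot dW,\qquad J(t;u)=\E_t[h(Y_T-Y_t)].
\]
A control $u\in\mathcal H^m$ is \emph{feasible} if it meets the target at all times, that is, if $Y$ is a martingale. Define
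\[
\beta=-\frac{\hat r\,\theta}{|\theta|^2},\qquad \Pi=\mathrm{Id}-\frac{\theta\theta^\top}{|\theta|^2},\qquad I_t=\int_0^t|\beta|^2ds,\qquad \ell_t=\theta_{\max}^{-2}\int_t^T\hat r^2ds .
\]
Feasibility means $u=Y\beta+\Pi u$. We call $u=Y\beta$ the \emph{fractional Kelly control}. Let $T_0=\min\{t:\ell_t=0\}$.

\subsection{Definition of equilibrium}

Adding a bounded $\mathcal F_t$-measurable vector $\varphi$ to $u$ on $[t,t+\eps)$ changes $Y_T$ by
\[
\Delta_\eps=\int_t^{t+\eps}e_s\,\varphi\cdot(dW_s+\theta_sds),\qquad e_s=e^{\int_s^T\hat r}.
\]

\begin{defn}\label{def:eq}
A feasible control is an \emph{equilibrium} if there is a progressive process $\lambda$ such that, for almost every $t$, every such $\varphi$ and every sequence $\eps\downarrow0$,
\begin{equation}\label{eq:def}
\liminf\ \eps^{-1}\E_t\big[h(Y_T+\Delta_\eps-Y_t)-h(Y_T-Y_t)-\lambda_t\Delta_\eps\big]\ge0\quad\text{a.s.}
\end{equation}
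\end{defn}

This is the property that \cite{JY} verifies. Its Sections 4--6 use $\lambda=0$. Its Section 3 shifts the reference point, which for quadratic $h$ amounts to a particular $\lambda$.

\begin{rem}
One could instead test only the spikes that leave the control feasible, as in a literal reading of \cite[Definition 2.1]{JY}. If $T_0=T$, every feasible control passes that test. Indeed, after $t+\eps<T$ the two wealth processes would differ by $\delta=\varphi\cdot(W_{t+\eps}-W_t)$. Feasibility of both gives $\hat r\delta=0$ there, so $\varphi=0$. Thus for $T_0=T$ Definition \ref{def:eq} is the stronger requirement.
\end{rem}

\subsection{A necessary and sufficient condition for polynomial utility functions}

Let $p_s(y)=\E_s[h'(Y_T-y)]$, and let $q_s(y)$ be its volatility. The product rule gives
\begin{equation}\label{eq:first}
\E_t\big[(h'(Y_T-Y_t)-\lambda_t)\Delta_\eps\big]=\E_t\int_t^{t+\eps}e_s\,\varphi\cdot\big(q_s(Y_t)+(p_s(Y_t)-\lambda_t)\theta_s\big)ds .
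\end{equation}
The next result adapts the characterizations in \cite{HJZ2,WLW} to our setting.

\begin{prop}\label{prop:iff}
Let $h$ be a polynomial of degree $m$. A feasible control is an equilibrium if and only if
\[
\Pi_tq_t(Y_t)=0\quad\text{and}\quad\E_t[h''(Y_T-Y_t)]\ge0\qquad dt\,d\PP\text{-a.e.}
\]
\end{prop}

\begin{proof}
Both $p_s(y)$ and $q_s(y)$ are polynomials in $y$. By the Burkholder--Davis--Gundy inequality their coefficients lie in $L^{m/(m-1)}(ds\,d\PP)$. For a progressive $\psi$ in this space, the Hardy--Littlewood maximal function in time is $\PP$-integrable at almost every $t$. Lebesgue's differentiation theorem and dominated convergence therefore give $\eps^{-1}\E_t\int_t^{t+\eps}\psi_sds\to\psi_t$ a.s., for almost every $t$. This gives the limit of \eqref{eq:first} divided by $\eps$.

Next, $\E_t|\Delta_\eps|^j=O(\eps^{j/2})$ for all $j$, and $\eps^{-1}\E_t\Delta_\eps^2\to e_t^2|\varphi|^2$. By H\"older's inequality, the Taylor terms of order three and higher are $o(\eps)$. Put $H=h''(Y_T-Y_t)$. H\"older's inequality and the continuity of $s\mapsto\E_sH$ also give $\E_t[(\E_{t+\eps}H-\E_tH)\Delta_\eps^2]=o(\eps)$. So the quotient in \eqref{eq:def} converges to
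\[
e_t\,\varphi\cdot\big(q_t(Y_t)+(p_t(Y_t)-\lambda_t)\theta_t\big)+\tfrac12e_t^2|\varphi|^2\,\E_tH .
\]
This is nonnegative for all $\varphi$ exactly when the linear term vanishes and $\E_tH\ge0$. Some $\lambda_t$ cancels the linear term exactly when $\Pi_tq_t(Y_t)=0$.
\end{proof}

For $h(x)=x^2/2$ we have $q=u$. So in every market considered here the fractional Kelly control is the unique equilibrium for the variance.

\section{Convex and cubic utility functions in a deterministic market}

\subsection{Obtaining an equilibrium}

For the variance, fractional Kelly equilibria appear in \cite{HJ}. The same portfolio serves much more generally, and in particular for $h(x)=x^-$.

\begin{thm}\label{thm:det}
Let $|\theta|$ be deterministic. If $h$ is convex with polynomial growth, or $h(x)=-x^3/3$, then the fractional Kelly control is an equilibrium. For convex $h$ it also minimizes $J(t;\cdot)$, for each $t$, among feasible controls started from the same wealth at time $t$.
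\end{thm}

\begin{proof}
Fix $t$ and let $N_s=\int_t^s\beta\cdot dW$. The Kelly growth factor $G_t=\exp(N_T-\frac12(I_T-I_t))$ is lognormal and independent of $\mathcal F_t$. For any feasible control, $d\langle Y,N\rangle=Y\,dI$. Hence
\[
Y_s\exp\big(izN_s+(\tfrac12z^2-iz)(I_s-I_t)\big)
\]
is a martingale for each real $z$. It follows that $\E_t[Y_Te^{izN_T}]=\E_t[Y_tG_te^{izN_T}]$, so $\E[Y_T|\mathcal F_t,N_T]=Y_tG_t$. Jensen's inequality proves the last assertion.

Now let $Y$ be the Kelly wealth. Let $h$ be convex with right derivative $h'$. By convexity, the expectation in \eqref{eq:def} is at least \eqref{eq:first}. For $t\ge T_0$ we have $Y_T=Y_t$, and $\lambda_t=h'(0)$ makes \eqref{eq:first} vanish.

For $s<T_0$ put $P(s,x,y)=\E[h'(xG_s-y)]$. Differentiating the lognormal density shows that $P$ is smooth in $x>0$ and in $I_T-I_s$. It also shows that $P$ and $xP_x$ grow polynomially, locally uniformly in $s$. Thus $p_s(y)=P(s,Y_s,y)$ and $q_s(y)=Y_sP_x(s,Y_s,y)\beta_s$. Take
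\[
\lambda_t=P(t,Y_t,Y_t)-\hat r_t|\theta_t|^{-2}Y_tP_x(t,Y_t,Y_t).
\]
At Lebesgue points of $\beta$ and $\theta$, dominated convergence shows that \eqref{eq:first} is $o(\eps)$.

For the cubic, $q$ is again parallel to $\theta$, and $\E_th''(Y_T-Y_t)=0$. Proposition \ref{prop:iff} applies.
\end{proof}

\subsection{The systems of ODEs}

Let $\theta$ be deterministic. Up to binomial factors, the systems of \cite{JY} for $m=3,4$ are
\[
A_j'+\Big(\hat r+j(\hat r+\alpha|\theta|^2)+\tbinom j2\alpha^2|\theta|^2\Big)A_j=0,\qquad A_j(T)=1,\qquad0\le j<m,
\]
\[
\alpha=-\frac{A_2-2A_1+A_0}{2(A_2-A_1)}\quad(m=3),\qquad\alpha=-\frac{A_3-3A_2+3A_1-A_0}{3(A_3-2A_2+A_1)}\quad(m=4).
\]
The denominator must not vanish on $[0,T)$, and $\alpha$ must have a limit at $T$. Theorems 4.4 and 5.3 of \cite{JY} also require the side condition $\hat r+\alpha|\theta|^2=0$.

\begin{prop}\label{prop:ode}
With the side condition, the cubic system is solvable if and only if $\mu=r-|\theta|^2/2$, and the quartic system is never solvable. Without it, the quartic system is solvable whenever $T_0=T$.
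\end{prop}

\begin{proof}
Under the side condition, $A_j=A_0w^{\binom j2}$ with $w_t=\exp\int_t^T\alpha^2|\theta|^2ds$. For $m=3$ this gives $\alpha=-1/2$, which is the solution found in \cite{JY}. For $m=4$ it gives
\[
|\alpha|=\frac{(w-1)(w+2)}{3(w^2+w-1)}\le\frac{w-1}w\le\min(1,\log w).
\]
Gronwall's inequality forces $w\equiv1$, so the denominator vanishes.

For the last assertion, let $G$ be lognormal with mean $e^x$ and $\operatorname{Var}\log G=z\ge0$. Put
\[
\alpha(x,z)=-\frac{\E(G-1)^3}{3\E[G(G-1)^2]},\qquad \E[G(G-1)^2]=e^x\big((e^{x+z}-1)^2+e^{2x+2z}(e^z-1)\big).
\]
Near the origin $\alpha=O(|x|+\sqrt z)$, so $\alpha$ is continuous with $\alpha(0,0)=0$. Also $-1\le(G-1)^3\le G(G-1)^2$. Hence $\alpha\ge-1/3$, and $\alpha$ is bounded above when $x$ is bounded below. By Carath\'eodory's theorem, the equations
\[
x_t=\int_t^T(\hat r+\alpha|\theta|^2)ds,\qquad z_t=\int_t^T\alpha^2|\theta|^2ds
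\]
have a solution on $[0,T]$. Set $A_j=e^{\int_t^T\hat r}\,\E G^j$. If the denominator vanishes at $t<T$, then $z=0$ and $\alpha=0$ on $[t,T]$. Thus $x=0$ and $\hat r=0$ a.e.\ there, contradicting $T_0=T$.
\end{proof}

\section{Utility function $h(x)=x^m/m$ for even $m$ in a random market}

In this section $m\ge4$ is even and $n=m-1$.

\subsection{Transformation of the problem}

For a feasible control with $Y>0$, write $u=Ya$, where $a=\beta+c$ and $c=\Pi c$. Put $G_t=Y_T/Y_t$ and $M_j(t)=\E_t[G_t^j]$, so that $M_0=M_1=1$. Since $Y^jM_j$ is a martingale, $M=(M_2,\dots,M_n)$ satisfies
\begin{equation}\label{eq:M}
dM_j=-g_j\,dt+K_j\cdot dW,\qquad g_j=\tbinom j2|a|^2M_j+j\,a\cdot K_j,
\end{equation}
with $M_j(T)=1$. With $\iota_j=(-1)^{n-j}\binom nj$ and $K_0=K_1=0$, define
\[
f=\sum_{j=0}^n\iota_jM_j,\qquad\zeta=\sum_{j=0}^n\iota_jK_j,\qquad\rho=\sum_{j=0}^nj\iota_jM_j,\qquad Q=\zeta+\rho a .
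\]
Expanding $(Y_T-y)^n$ gives $q_t(Y_t)=Y_t^nQ_t$. By Proposition \ref{prop:iff}, the control is an equilibrium exactly when
\begin{equation}\label{eq:foc}
\Pi\zeta+\rho c=0 .
\end{equation}
Here $\rho=n\E_t[G_t(G_t-1)^{n-1}]$ vanishes at $T$, so the system is singular. We have $\E_t(Y_T-Y_t)^2\ge\E_t\int_t^TY^2|\beta|^2ds\ge Y_t^2\ell_t$. Jensen's inequality with the weight $G_t$ then yields
\begin{equation}\label{eq:jensen}
M_2-1\ge\ell,\qquad\rho\ge n\ell^{\,n-1},\qquad1\le M_j\le M_n^{(j-1)/(n-1)}.
\end{equation}

For any positive solution of \eqref{eq:M}, put $\Gamma_j=M_j^{-1/(j-1)}$ and $w_j=a+K_j/((j-1)M_j)$. It\^o's formula gives
\begin{equation}\label{eq:Gamma}
d\Gamma_j=\tfrac j2\Gamma_j|w_j|^2dt+\Gamma_j(a-w_j)\cdot dW .
\end{equation}
So $\Gamma_j^2$ has drift $\Gamma_j^2(j|w_j|^2+|a-w_j|^2)$. Therefore, whatever the terminal value,
\begin{equation}\label{eq:bmo}
L^{-1}\le M_j\le L\quad\Longrightarrow\quad\|a\|_{\bmo}+\|K_j\|_{\bmo}\le C(L).
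\end{equation}

\subsection{Estimates for a potential equilibrium}

The two results of this subsection hold for any progressive $\theta$.

\begin{prop}\label{prop:apriori}
Suppose that $c$ is bounded and $c\cdot Q\le0$. Then
\[
M_n\le C,\qquad\E_t(G_t-1)^m\le C\sqrt{(T_0-t)^+},
\]
where $C$ depends only on $m$, $T$ and a bound for $|\beta|$.
\end{prop}

\begin{proof}
Since $a$ is bounded, $\bar M=\|M_n\|_\infty$ is finite. Work first under $\PP^{n\beta}$. By \eqref{eq:Gamma} and $\beta\cdot a=|\beta|^2$, the drift of $\Gamma_j\in(0,1]$ is at least $\frac12\Gamma_j|w_j|^2-C$. Hence
\begin{equation}\label{eq:wj}
\E^{n\beta}_t\int_t^T\Gamma_j|w_j|^2ds\le C .
\end{equation}
The drift of $M_n$ is $D=-\binom n2|a|^2M_n-n\,c\cdot K_n$. Since $K_j+jM_ja=M_j((j-1)w_j+a)$, the hypothesis gives
\[
-c\cdot K_n\ge nM_n|c|^2-CM_{n-1}|c|^2-C|c|\sum_{j=2}^{n-1}M_j|w_j| .
\]
By \eqref{eq:jensen} there is a constant $L>1$ such that, on $\{M_n\ge L\}$,
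\[
D\ge-CM_n+M_n|c|^2-C|c|\sum_{j=2}^{n-1}M_j|w_j|\ge-CM_n-C\sum_{j=2}^{n-1}\frac{M_j^2}{M_n}|w_j|^2 .
\]
For $j\le n-1$, \eqref{eq:jensen} also gives
\[
M_j^2=\Gamma_jM_j^{(2j-1)/(j-1)}\le\Gamma_jM_n^{2-1/(n-1)}.
\]
Stop at the first time after $t$ at which $M_n\le L$; this time is at most $T$. By \eqref{eq:wj} we obtain $\bar M\le C(L+\bar M^{1-1/(n-1)})$. So $\bar M\le C$, and \eqref{eq:bmo} bounds $a$, $K$ and $Q$ in $\bmo$.

Now put $H_t=\E_t[G_t^m-(G_t-1)^m]$. This is an affine function of $M$, so $H\le C$. Also $H\ge1$, because $(1+x)^m-1-mx\ge x^m$ for $x\ge-1$. Expanding in powers of $Y_t$, It\^o's formula shows that $\E_t(Y_T-Y_t)^m$ has drift
\[
\tbinom m2\E_t(Y_T-Y_t)^{m-2}\,|u|^2-mY^ma\cdot Q\ \ge\ -mY^m|\beta||Q| .
\]
Thus $R_t=Y_t^mH_t=\E_tY_T^m-\E_t(Y_T-Y_t)^m$ has drift at most $m|\beta||Q|R$. Its volatility is $R\eta$ with $\|\eta\|_{\bmo}\le C$, and $R_T=Y_T^m$. With $\delta=\sqrt{(T_0-t)^+}$, Cauchy--Schwarz and Fact \ref{fact:bmo} give
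\[
\E_tG_t^m\le H_t\,\E_t^\eta\exp\Big(m\int_t^T|\beta||Q|ds\Big)\le H_t\sum_{j\ge0}\frac{(C\delta)^j}{\sqrt{j!}}\le H_t(1+C\delta).
\]
Subtracting $H_t$ completes the proof.
\end{proof}

For $\eps\ge0$ we approximate \eqref{eq:foc} by
\begin{equation}\label{eq:approx}
c=-\frac{\Pi\zeta}{\rho^++\eps(1+|M|+|K|)} .
\end{equation}

\begin{prop}\label{prop:limit}
Let $(M^i,K^i,c^i)$ solve \eqref{eq:M} and \eqref{eq:approx} on $[0,T]$, with parameters $0\le\eps_i\to0$ and arbitrary terminal values. Put $Y^i=Y_0\mathcal E(\int a^i\cdot dW)$. Assume that
\begin{enumerate}
\item $C^{-1}\le M_j^i\le C$ and $\sup_t\E(Y_t^i)^m\le C$;
\item for each $T_1<T_0$, the $\rho^i$ have a common positive lower bound on $[0,T_1]$;
\item almost surely $M^i\to M$ uniformly, with $M_j=1$ on $[T_0,T]$.
\end{enumerate}
Then there is an equilibrium with $Y>0$ whose moment process is $M$.
\end{prop}

\begin{proof}
By \eqref{eq:bmo} and Fact \ref{fact:bmo}, $\int_0^T|g^i|dt$ is bounded in $L^2$. It\^o's formula for $|M^i-M^{i'}|^2$ then shows that $K^i$ converges in $L^2(dt\,d\PP)$ to some $K$. Put $c=-\Pi\zeta/\rho$ before $T_0$ and $c=0$ afterwards.

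On $[0,T_1]$ we have $|c^i|\le C|K^i|$ and $c^i\to c$ in measure, hence in $L^2$. So $(M,K,c)$ solves \eqref{eq:M} before $T_0$, and $a\in\bmo$ by \eqref{eq:bmo}. Thus $Y=Y_0\mathcal E(\int a\cdot dW)$ is a positive martingale, constant after $T_0$. For $t<T_0$, $Y_t^i\to Y_t$ in probability. Fatou's lemma gives $Y_T\in L^m$, so $u=Ya$ is feasible.

For $j\le n$ the local martingale $Y^jM_j$ is dominated by $C\sup_tY_t^j$ and ends at $Y_T^j$. Hence $M_j=\E_tG_t^j$. Since \eqref{eq:foc} holds, $u$ is an equilibrium.
\end{proof}

\subsection{Obtaining an equilibrium in a factor market}

By a \emph{factor market} we mean that $\theta_t=\vartheta(t,F_t)$, where
\[
dF=b_F(t,F)dt+\sigma_F(t,F)dW\quad\text{in }\R^{d'} .
\]
The coefficients are continuous, and Lipschitz in space uniformly in time. The matrix $\sigma_F\sigma_F^\top$ is everywhere positive definite. The function $\vartheta$ is continuous with $\theta_{\min}\le|\vartheta|\le\theta_{\max}$. Write $\mathcal C_\delta=[t_0,t_0+\delta^2]\times\{|x-x_0|\le\delta\}$.

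\begin{fact}[Krylov and Safonov \cite{KS}]\label{fact:KS}
Let $\delta\le1$, and let $A\subset\mathcal C_{2\delta}\cap\{t\ge t_0+2\delta^2\}$ be closed with $|A|\ge|\mathcal C_{2\delta}|/4$. From any point of $\mathcal C_\delta$, the process $(t,F_t)$ reaches $A$ before leaving $\mathcal C_{2\delta}$ with probability at least $\kappa_0>0$. Here $\kappa_0$ depends only on the dimensions and on bounds for $b_F$, $\sigma_F$ and $(\sigma_F\sigma_F^\top)^{-1}$ on $\mathcal C_{2\delta}$.
\end{fact}

\begin{thm}\label{thm:main}
In a factor market, let $h(x)=x^m/m$ with $m\ge4$ even. For every horizon and every bounded deterministic $\mu$ there is an equilibrium. Its wealth is positive, and $\E_t[(Y_T/Y_t)^m]$ is bounded.
\end{thm}

\begin{proof}
\emph{Step 1: approximation.} Fix $\eps>0$. The function \eqref{eq:approx} of $(M,K)$ is bounded, and its local Lipschitz constant is $O((1+|M|+|K|)^{-1})$. So $g$ is globally Lipschitz. By the theory of Lipschitz BSDEs \cite[Sections 2 and 4]{EPQ}, the system with $M_j(T)=1$ has a unique square integrable solution for each starting point of the factor. It has the form $M^\eps(t,F_t)$, and the function $M^\eps$ is continuous by the stability estimate.

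Since $a$ is bounded, $Y^jM_j$ is a true martingale, so $M_j=\E_tG_t^j$ and $\rho\ge0$. Then $c\cdot Q=-\eps(1+|M|+|K|)|c|^2\le0$. Thus Proposition \ref{prop:apriori} applies. In particular $M$ and $\|\Lambda\|_{\bmo}$, where $\Lambda=|a|+|K|$, are bounded uniformly in $\eps$ and in the starting point.

\emph{Step 2: equicontinuity.} Fix $T_1<T_0$. Consider cylinders with $t_0\le T_1$, with $x_0$ in a bounded set, and with $\delta$ small. On them $\rho$ is bounded below by \eqref{eq:jensen}, so $|a|\le C(1+|\zeta|)$.

Let $U$ be a continuous function such that, from every starting point, $U(t,F_t)$ has $|D|\le C\Lambda|Z|+|\psi|$. Choose $|\eta|\le C\Lambda$ so that the drift under $\PP^\eta$ is at most $|\psi|$ in size; take $\eta=0$ if the first term is absent. Replacing $U$ by $-U$ if needed, we may assume that the set where $U$ is at most its midrange on $\mathcal C_{2\delta}$ contains a set $A$ as in Fact \ref{fact:KS}. The $\PP^\eta$-probability of reaching $A$ is bounded below. Stop on reaching $A$ or at the exit time $\tau$ from $\mathcal C_{2\delta}$. For some $\kappa>0$ we obtain
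\begin{equation}\label{eq:osc}
\osc_{\mathcal C_\delta}U\le(1-\kappa)\osc_{\mathcal C_{2\delta}}U+2\sup_{(t,x)\in\mathcal C_\delta}\E^\eta\int_t^\tau|\psi|ds .
\end{equation}

The function $f$ has volatility $\zeta$, and its drift is at most $C|a|\Lambda\le C\Lambda|\zeta|+C\Lambda$ in size. For it the last term of \eqref{eq:osc} is at most $C\delta$. Iteration gives $\osc_{\mathcal C_\delta}f\le C\delta^\alpha$ for some $\alpha\in(0,1)$. It\^o's formula for $(f-f(t,x))^2$ now gives $\E\int_t^\tau|\zeta|^2ds\le C\delta^\alpha$, and hence
\begin{equation}\label{eq:energy}
\E\int_t^\tau|a|^2ds\le C\delta^\alpha .
\end{equation}
Therefore $\E\int_t^\tau|g_j|ds\le C\delta^{\alpha/2}$. Apply \eqref{eq:osc} to $M_j^\eps$ with $\eta=0$ and $\psi=g_j$, and iterate. The functions $M^\eps$ are locally H\"older continuous on $[0,T_0)\times\R^{d'}$, uniformly in $\eps$.

\emph{Step 3: the limit.} Proposition \ref{prop:apriori} gives $|M_j^\eps(t,x)-1|\le C((T_0-t)^+)^{1/(2m)}$. By Step 2 and the Arzel\`a--Ascoli theorem, a sequence $M^{\eps_i}$ with $\eps_i\to0$ converges locally uniformly on $[0,T]\times\R^{d'}$. Proposition \ref{prop:limit} yields the equilibrium. The bound on $\E_tG_t^m$ passes to the limit by Fatou's lemma.
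\end{proof}

\begin{rem}
In general the equilibrium is not fractional Kelly. Take $m=4$, a constant $\hat r\ne0$, and $\theta=(\vartheta(W^2),0)$ with $\vartheta$ smooth, positive and strictly decreasing. For the Kelly control, $f=\E_t[w^3-3w+2]$ with $w=e^{I_T-I_t}$. This increases strictly in $W_t^2$, so \eqref{eq:foc} fails.
\end{rem}

\section{Utility function $h(x)=x^4/4$: uniqueness and non-Markovian markets}

Here $m=4$. Until Theorem \ref{thm:unique}, $\theta$ is any progressive process within the standing bounds.

\subsection{Transformation of the problem}

We no longer assume $Y>0$. For an equilibrium, put $V_t=\E_t(Y_T-Y_t)^2$ and $S_t=\E_t(Y_T-Y_t)^3$. The processes $V+Y^2$ and $S+3VY+Y^3$ are martingales. With Proposition \ref{prop:iff} this gives
\begin{equation}\label{eq:VS}
dV=-|u|^2dt+\nu\cdot dW,\qquad dS=-3u\cdot\nu\,dt+\varsigma\cdot dW,\qquad\Pi(\varsigma+3Vu)=0 .
\end{equation}
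When $Y>0$ we identify $M=(M_2,M_3)$ with the pair
\[
(v,f)=(V/Y^2,\,S/Y^3)=(M_2-1,\ M_3-3M_2+2).
\]
Then $\rho=3(v+f)$. Let
\[
\mathcal O=\{0<v<1/81,\ |f|<v/3\}.
\]
A solution of \eqref{eq:M}--\eqref{eq:foc} on $[0,t_1]$, with any terminal value, is \emph{interior} if it stays in a fixed compact subset of $\mathcal O$.

For an interior solution, $Y=Y_0\mathcal E(\int a\cdot dW)$ is a martingale by \eqref{eq:bmo}, and $V=Y^2v$, $S=Y^3f$ satisfy \eqref{eq:VS}. With $\bar v=v+1/36<1/16$, the drift of $Y^4\sqrt{\bar v}$ is at most
\[
Y^4\sqrt{\bar v}\,\Big(\big(6-\tfrac1{2\bar v}\big)|a|^2+\frac{a\cdot K_2}{\bar v}-\frac{|K_2|^2}{8\bar v^2}\Big)\le Y^4\sqrt{\bar v}\,\big(8-\tfrac1{2\bar v}\big)|a|^2\le0 .
\]
Also $V+\int|u|^2dt$ is a positive local martingale, hence a supermartingale. So interior solutions satisfy
\begin{equation}\label{eq:int}
\E Y_t^4\le2Y_0^4,\qquad v_t\ge\operatorname{ess\,inf}v_{t_1}+\ell_t-\ell_{t_1}.
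\end{equation}

For $\varrho>0$ define
\[
\Theta=S^2/V+V^2+\tfrac83\varrho|Y|V^{3/2}-\varrho^2Y^2V,
\]
with $\Theta=0$ when $V=0$. Let $\mathcal K(\varrho)$ be the set of $(v,f)$ with $v>0$ and $\Theta\le0$ at $Y=1$. It is convex, and it is described by $f^2/v^2\le(\varrho-3\sqrt v)(\varrho+\sqrt v/3)$. So it increases with $\varrho$, and
\begin{equation}\label{eq:cone}
\Theta\le0\quad\Longrightarrow\quad V\le\varrho^2Y^2/9,\quad|S|\le\varrho|Y|V .
\end{equation}

\subsection{Estimates for a potential equilibrium}

\begin{prop}\label{prop:region}
Consider an equilibrium or an interior solution on $[t_0,t_1]$. Let $\varrho$ be adapted, absolutely continuous and bounded away from zero, with $\varrho\le1/2$ and $-C\le(\varrho^2)'\le-36|\beta|^2$. If $\Theta_{t_1}\le0$, then $\Theta\le0$ on $[t_0,t_1]$.
\end{prop}

\begin{proof}
On $\{V>0\}$ put $x=\varrho|Y|/\sqrt V$ and $y=|S|/V^{3/2}$. Then
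\[
\omega:=\Theta/V^2=y^2-(x-3)(x+\tfrac13).
\]
Split the drift of $\Theta$ along an orthonormal basis containing $\theta/|\theta|$. In direction $i$ write $U=\sqrt V|u_i|$ and $N=|\nu_i|$. The term $S^2/V$ contributes
\[
S^2u_i^2/V^2-6Su_i\nu_i/V+(\varsigma_i-S\nu_i/V)^2/V .
\]
This is always at least $y^2U^2-6yUN$, and it is at least $9U^2$ when $\varsigma_i=-3Vu_i$. Since $\varrho\le1/2$, the other three terms contribute at least
\[
(1+x)N^2+(x^2-4x-\tfrac94)U^2-(2+x)UN .
\]
The local time of $Y$ at zero enters with a positive sign.

We minimize over $N$, using $(2+x)^2\le(1+x)(4+x)$. A direction orthogonal to $\theta$ contributes at least $(x^2-\frac{17}4x+\frac{23}4)U^2\ge0$. Since $(3y+1+x/2)^2\le12y^2+(2+x)^2$, the direction of $\theta$ contributes at least
\[
\Big(y^2\,\frac{x-11}{x+1}+x^2-5x-\frac{25}4\Big)U^2,\qquad U^2=\frac{x^2V^2|\beta|^2}{\varrho^2}.
\]
The motion of $\varrho$ adds $-(\varrho^2)'\varrho^{-2}V^2(x^2-\frac43x)$. So the drift is at least $V^2|\beta|^2\varrho^{-2}\,\Xi$ plus a bounded nonnegative multiple of $V^2(x^2-\frac43x)$, where
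\[
\Xi=x^2y^2\,\frac{x-11}{x+1}+x^4-5x^3+\frac{119}4x^2-48x .
\]

We claim that $\Xi$ and $x^2-\frac43x$ are at least $-C\omega$ when $\omega\ge0$. The second expression is positive for $x\ge3$, and $\Xi>0$ for $x\ge11$. For $3\le x\le11$, substituting for $y^2$ and using $48x\le16x^2$ gives
\[
\Xi\ge-C\omega+x^2\big(2x^2-19x+\tfrac{187}4\big)\ge-C\omega .
\]
For $x\le3$ we have $y^2\le\omega$ and $3-x\le3\omega$, and both expressions are positive at $(x,y)=(3,0)$. The claim follows.

By Tanaka's formula, $e^{Ct}\Theta^+$ is a local submartingale while $V>0$. For an equilibrium, $S^2/V\le\E_t(Y_T-Y_t)^4$. So $\Theta$ is continuous, stays at zero once $V$ vanishes, and is dominated by $C\E_tY_T^4$. For an interior solution it is dominated by $C\sup_tY_t^4$. In both cases $e^{Ct}\Theta^+$ is a submartingale ending at zero.
\end{proof}

Dots will denote first variations. Thus $\dot c$, $\dot g$ and $\dot Q$ are the derivatives of $c=-\Pi\zeta/\rho$, $g$ and $Q$, as functions of $(M,K)$, in the direction $(\dot M,\dot K)$. On $\mathcal O$ put $\Sigma=M_3-M_2^2=v+f-v^2$, which lies between $v/2$ and $2v$. Define the norm
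\begin{equation}\label{eq:norm}
|\dot M|_M^2=\frac{(\dot f/3-v\dot v)^2}{\Sigma^2}+\frac{\dot v^2}{\Sigma}.
\end{equation}
The point of the next estimate is that the terminal term has coefficient one, however small $v$ is.

\begin{prop}\label{prop:gap}
Let $M$ be an interior solution and $\tau\le t_1$ a stopping time. Let $\dot M$ be bounded with $d\dot M=-(\dot g+\psi)dt+\dot K\cdot dW$ on $[0,\tau]$. Then, on $[0,\tau]$,
\[
|\dot M_t|_{M_t}\le\big\||\dot M_\tau|_{M_\tau}\big\|_\infty+C\|\psi\|_* ,
\]
where $C$ depends only on the compact set containing $M$.
\end{prop}

\begin{proof}
\emph{Step 1: two matrix martingales.} Let $\gamma=\int\dot c\cdot(dW-a\,dt)$, and put
\[
\sA=\begin{pmatrix}Y&Y^2M_2\\Y^2M_2&Y^3M_3\end{pmatrix},\qquad
\sB=\gamma\sA+\begin{pmatrix}0&Y^2\dot M_2/2\\Y^2\dot M_2/2&Y^3\dot M_3/3\end{pmatrix}.
\]
Then $\Phi=|\dot M|_M$ is the gap between the two roots $\lambda$ of $\det(\sB-\lambda\sA)=0$. The matrix $\sA$ is a local martingale. So is $\sB$ when $\psi=0$, because $\gamma Y^jM_j$ and $Y^j\dot M_j/j$ have the opposite drifts $\pm Y^j\dot c\cdot(K_j+(j-1)M_ja)$. A nonzero $\psi$ changes the drift of $\Phi$ by at most $C|\psi|$.

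Fix an instant at which $\Phi>0$, and rescale so that $Y=1$ there. Fix one direction of an orthonormal basis containing $\theta/|\theta|$. Let $\sx,\sy$ be the volatilities of $\sA,\sB$ in that direction. Write $\sx(\cdot,\cdot)$ and $\sx[\cdot]$ for the bilinear and quadratic forms. For $\se=(1,0)$ and $\sd=(-1,1)$, direct computation gives $\sB[\se]=\gamma\sA[\se]$ and, in that direction,
\[
(\sy-\gamma\sx)[\se]=\dot c,\qquad(\sy-\gamma\sx)[\sd]=\dot Q/3,\qquad\sx[\se]-\sx(\se,\sd)+\sx[\sd]=Q .
\]
Along $\theta$ we have $\dot c=0$. In the other directions $Q=\dot Q=0$. So in every direction
\begin{equation}\label{eq:constraint}
\sy[\su]=\gamma\,\sx[\su]\quad\text{for a vector $\su$ with }\sA[\su]=1 .
\end{equation}
Here $\su=\se$ along $\theta$, and otherwise $\su=\sd/\sqrt N$ with $N=v+f$.

\emph{Step 2: the drift of the gap.} Change basis, subtract a constant multiple of $\sA$ from $\sB$, and scale $\sB$, adjusting $\gamma$ accordingly. We may then assume $\sA=\mathrm{Id}$ and $\sB=\mathrm{diag}(1,-1)$. Write
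\[
\sx=\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix},
\]
and use the same coordinates for other symmetric matrices. For a pair with coordinates $(A_0,\vec A)$ and $(B_0,\vec B)$, half the gap is
\[
\big(|A_0\vec B-B_0\vec A|^2-\det(\vec A,\vec B)^2\big)^{1/2}\big/\big(A_0^2-|\vec A|^2\big).
\]
At $(\sA+\eps\sx,\sB+\eps\sy)$ this equals $1+\eps z+\frac12\eps^2\mathcal D+O(\eps^3)$, where
\[
z=y_1-x_0,\qquad\mathcal D=y_2^2+x_2^2+2x_1^2-2y_0x_1-2x_0z .
\]
So this direction gives $\Phi$ the volatility $\Phi z$ and the drift $\Phi\mathcal D/2$.

Let $\co,\si$ be the cosine and sine of twice the angle of $\su$, so that $\sx[\su]=x_0+\co x_1+\si x_2$. Eliminating $y_0$ by \eqref{eq:constraint} gives
\[
\mathcal D=(y_2+\si x_1)^2+\mathcal Q+2z(\co x_1-x_0),\qquad
\mathcal Q=(x_2-\si\co x_1)^2+\si^4x_1^2+2(\co-\gamma)x_1\sx[\su].
\]

\emph{Step 3: $\mathcal Q\ge0$.} Along $\theta$ this is clear, since $\gamma=\sB[\se]=\co$. In another direction, let $\su'$ be $\su$ turned by $\pi/2$. We have $\sA[\se]=1$ and $\sA(\se,\sd)=v$. So we can orient the basis to make $\se=(v\su+\sqrt\Sigma\,\su')/\sqrt N$. Put
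\[
x_\parallel=\co x_1+\si x_2,\quad x_\perp=\co x_2-\si x_1,\quad k=\frac v{\sqrt\Sigma},\quad b=\frac{f-v}{2\sqrt\Sigma},\quad\kappa=\frac4{(1+k^2)^2(1+f)} .
\]
Then $\sx[\se]=\sx[\su]-\frac{2\Sigma}N(x_\parallel-kx_\perp)$ and $\sx(\se,\sd)=v\,\sx[\su]+\sqrt\Sigma\,x_\perp$. The first identity applied to $\sB$, and the equation $Q=0$, give
\[
\co-\gamma=\frac{2\Sigma}N(\co+k\si),\qquad\sx[\su]=\frac{2\Sigma}{N(1+f)}(x_\parallel+bx_\perp).
\]
Let $\chi=\kappa(\co+k\si)$. Minimizing over $x_2$ yields $\mathcal Q\ge x_1^2P$, where
\[
P=\si^4+2\chi(\co^3+2\co\si^2-b\si^3)-\chi^2(\si+b\co)^2=\sum_{i=0}^4P_i\,\si^i\co^{4-i}.
\]
On $\mathcal O$ we have $k^2<1/53$, $-2k/3<b<-k/3$ and $3.83<\kappa<4.02$. Hence
\begin{align*}
P_4&=1-2\kappa kb-\kappa^2k^2\ge\tfrac23,&P_3&=2\kappa\big(2k-b-\kappa k(1+kb)\big)\in[-2,0],\\
P_2&=4\kappa-\kappa^2(1+4kb+k^2b^2)\ge-\tfrac1{10},&P_1&=2\kappa k-2\kappa^2b(1+kb)\in[0,5],\\
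P_0&=2\kappa-\kappa^2b^2\ge\tfrac{15}2.
\end{align*}
If $\co=0$, then $P=P_4>0$. Otherwise put $w=|\si/\co|$. Since $w^2/10\le w^4/100+1/4$,
\[
P/\co^4\ge0.65\,w^4-\max(2w^3,5w)+7.25>0 .
\]
The last step holds because $0.65w^4-2w^3>-6.2$ and $0.65w^4-5w>-4.7$.

\emph{Step 4.} In each direction $|x_0|+|x_1|\le C(|a|+|K|)$. So on $\{\Phi>0\}$ the drift and volatility of $\Phi$ satisfy $D\ge-C(|a|+|K|)|Z|-C|\psi|$. By \eqref{eq:bmo} there is $\eta$ with $\|\eta\|_{\bmo}\le C$ for which the drift under $\PP^\eta$ is at least $-C|\psi|$. Start at $t$, stop at $\tau$ or at the first zero of $\Phi$, and use Fact \ref{fact:bmo}.
\end{proof}

\subsection{Conditions for obtaining a unique equilibrium}

When $I_T\le1/400$, put $\varrho_t^2=1/10-36I_t\in[1/100,1/10]$. Call an $\mathcal F_{t_1}$-measurable pair $\xi=(v,f)$ \emph{admissible} if $\xi\in\mathcal K(\varrho_{t_1})$ and $\operatorname{ess\,inf}v>0$. The admissible pairs form a convex set containing $\xi_*=(1/900,0)$.

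\begin{prop}\label{prop:cont}
Let $I_T\le1/400$ a.s. Each admissible $\xi$ is the terminal value of exactly one interior solution on $[0,t_1]$. For two such values, with $\xi^\lambda=(1-\lambda)\xi^0+\lambda\xi^1$ and an absolute constant $C$,
\begin{equation}\label{eq:lip}
\|M^1-M^0\|_\infty\le C\int_0^1\big\||\xi^1-\xi^0|_{\xi^\lambda}\big\|_\infty d\lambda .
\end{equation}
\end{prop}

\begin{proof}
Let $\mathbb B$ be the Banach space of $\R^2$-valued It\^o processes $U$ with finite norm $\|U\|_\infty+\|Z\|_{\bmo}+\|D\|_*$. The processes that stay in a compact subset of $\mathcal O$ form an open set, which contains all interior solutions by \eqref{eq:bmo}. On it define
\[
\mathcal T(U)=\big(U_{t_1},\ D+g(U,Z)\big),
\]
with the norms $\|\cdot\|_\infty$ and $\|\cdot\|_*$ on the two components. The generator $g$ is quadratic in $(Z,\beta)$ with coefficients smooth in $U$. So $\mathcal T$ is $C^1$, also jointly in $\lambda$ when $\beta$ is replaced by $\lambda\beta$ and $\Pi$ is kept.

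\emph{The derivative at an interior solution is invertible.} With $\Lambda=1+|K|$ we have $|\dot g|\le C\Lambda^2|\dot M|+C\Lambda|\dot K|$. Proposition \ref{prop:gap} and It\^o's formula for $|\dot M|^2$ give, on any $[0,\tau]$,
\begin{equation}\label{eq:inverse}
\|\dot M\|_{\mathbb B}\le C(\|\dot M_\tau\|_\infty+\|\psi\|_*).
\end{equation}
It remains to solve the linear equation for a given bounded terminal value $\dot\xi$ and a given $\psi$. Let $\tau_i$ be the first time at which $\int_0^t\Lambda^2ds$ reaches $i$, capped at $t_1$. Split $[0,\tau_i]$ into finitely many stochastic intervals on which $\int\Lambda^2ds$ is small. Picard iteration in the norm $\|\dot M\|_\infty+\|\dot K\|_{\bmo}$ then solves the equation with $\dot g$ replaced by $\dot g1_{[0,\tau_i]}$.

These solutions are bounded in $\mathbb B$ by \eqref{eq:inverse}. By Mazur's lemma, convex combinations of their tails converge, together with their volatilities, in $L^2(dt\,d\PP)$ and almost everywhere. Almost surely $\tau_i=t_1$ for large $i$. Dominated convergence and Cauchy--Schwarz therefore show that the limit solves the untruncated equation. It lies in $\mathbb B$ by Fatou's lemma.

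\emph{Continuation.} Consider a segment of data $(\lambda\beta,\xi)$ with $0\le\lambda\le1$ and $\xi$ admissible. Proposition \ref{prop:region} applies with the same $\varrho$, and \eqref{eq:int} holds without the $\ell$ terms. So all interior solutions along the segment stay in one compact subset of $\mathcal O$, and the constant in \eqref{eq:inverse} is uniform. By the implicit function theorem, a solution at one point extends uniquely to a $C^1$ curve of solutions. The curve has bounded speed in $\mathbb B$, so it extends over the whole closed segment. Thus the solutions at the two endpoints are in bijection.

Join $(\beta,\xi)$ to $(0,\xi_*)$. For the latter data $|a|=|c|\le C|\zeta|$, so the drift of $f$ is at most $C|K||\zeta|$ in size. By \eqref{eq:lin}, $f=0$ and $\zeta=0$. Then $a=0$ and $v$ is constant. This constant is the only solution, which proves existence and uniqueness.

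Finally, apply Proposition \ref{prop:gap} with $\psi=0$ to $\partial_\lambda M^\lambda$ along the segment $\xi^\lambda$. Since $|\dot M|\le C|\dot M|_M$ on $\mathcal O$, integration gives \eqref{eq:lip}.
\end{proof}

\begin{thm}\label{thm:small}
Let $h(x)=x^4/4$. Let $\theta$ be any progressive process within the standing bounds such that
\[
\int_0^T\frac{(\mu_t-r_t)^2}{|\theta_t|^2}\,dt\le\frac1{400}\quad\text{a.s.}
\]
Then there is exactly one equilibrium in $\mathcal H^4$, and its wealth is positive.
\end{thm}

\begin{proof}
For $0<\delta\le1/900$, let $M^\delta$ be the interior solution on $[0,T]$ ending at $(v,f)=(\delta,0)$. By \eqref{eq:norm} and \eqref{eq:lip},
\[
\|M^\delta-M^{\delta'}\|_\infty\le C|\sqrt\delta-\sqrt{\delta'}| .
\]
On $[T_0,T]$ we have $\beta=0$, so $M^\delta$ is constant there by the argument used for $(0,\xi_*)$. By \eqref{eq:int}, $\rho^\delta\ge2\ell$ and the fourth moments of wealth are uniformly bounded. Proposition \ref{prop:limit} with $\eps_i=0$ gives an equilibrium.

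Now take any equilibrium. Since $\Theta_T=0$, Proposition \ref{prop:region} gives $\Theta\le0$. Before the first zero of $Y$, the process $M_2=1+V/Y^2$ solves \eqref{eq:M} with $a=u/Y$, and it lies in $[1,2]$ by \eqref{eq:cone}. By \eqref{eq:bmo}, $\int|a|^2dt$ is finite up to that time. So $Y$ never vanishes. With \eqref{eq:jensen}, this shows that for each $t_1<T_0$ the process $M$ is an interior solution on $[0,t_1]$ with admissible terminal value.

For $t_1$ close to $T_0$, apply Proposition \ref{prop:region} on $[t_1,T]$ with $\varrho^2=\eps+36(\theta_{\max}/\theta_{\min})^2\ell$, and let $\eps\downarrow0$. On that interval we get
\[
\ell\le v\le C\ell,\qquad|f|\le C\ell^{3/2}.
\]
In particular $u=0$ after $T_0$. For two equilibria, \eqref{eq:norm} and \eqref{eq:lip} now give $|M^1-M^0|\le C\sqrt{\ell_{t_1}}$ on $[0,t_1]$. Let $t_1\uparrow T_0$. The two equilibria have the same $M$, hence the same $K$, $c$ and $Y$.
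\end{proof}

\begin{thm}\label{thm:unique}
Let $h(x)=x^4/4$ in a factor market in which $b_F$, $\sigma_F$ and $(\sigma_F\sigma_F^\top)^{-1}$ are bounded. For every horizon and every bounded deterministic $\mu$, exactly one equilibrium has $Y>0$ and $\E_t[(Y_T/Y_t)^3]$ bounded.
\end{thm}

\begin{proof}
Mark the equilibrium of Theorem \ref{thm:main} with bars, and let $M$ belong to another equilibrium of the stated kind. By \eqref{eq:bmo}, $\Lambda=1+|a|+|\bar a|+|K|+|\bar K|$ is in $\bmo$. We may assume $T_0>0$, since otherwise Theorem \ref{thm:small} applies. Choose $T_1<T_0$ with $I_T-I_{T_1}\le1/400$ a.s. The proof of Theorem \ref{thm:small}, started at $T_1$, gives $M=\bar M$ on $[T_1,T]$.

On $[0,T_1]$ the constants in Step 2 of the proof of Theorem \ref{thm:main} no longer depend on $x_0$. So \eqref{eq:energy} holds for $\bar a$, conditionally at any stopping time, in the cylinder based at the current point. The factor leaves that cylinder within time $\delta^3$ with conditional probability at most $C\delta$. Hence on intervals of length $\delta^3$ the $\bmo$ norm of $\bar a$ is at most $C\delta^{\alpha/2}$.

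Suppose $M=\bar M$ at the right end of such an interval. On it put $\mathcal N=\|M-\bar M\|_\infty+\|K-\bar K\|_{\bmo}$. Since $\rho$ is bounded below, \eqref{eq:foc} gives
\[
|a-\bar a|\le C|\zeta-\bar\zeta|+C|\bar a||M-\bar M| .
\]
By \eqref{eq:M}, the drift of $f-\bar f$ is then at most
\[
C\Lambda|\zeta-\bar\zeta|+C|\bar a|\big(\Lambda|M-\bar M|+|K-\bar K|\big)
\]
in size. So \eqref{eq:lin} yields
\[
\|f-\bar f\|_\infty+\|\zeta-\bar\zeta\|_{\bmo}+\|a-\bar a\|_{\bmo}\le C\delta^{\alpha/2}\mathcal N .
\]
Next, $\log M_2$ has volatility $k_2=K_2/M_2$ and drift $-(|a|^2+2a\cdot k_2+\frac12|k_2|^2)$. The drift of $\log(M_2/\bar M_2)$ is therefore at most $C\Lambda(|k_2-\bar k_2|+|a-\bar a|)$ in size. A second use of \eqref{eq:lin} gives $\mathcal N\le C\delta^{\alpha/2}\mathcal N$. For small $\delta$ this forces $\mathcal N=0$, and finitely many such intervals cover $[0,T_1]$.
\end{proof}

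\section{Conclusion}

With an adapted multiplier, the moving target problem has an equilibrium for every bounded deterministic required return and every horizon in two settings. These are convex utility functions of polynomial growth in deterministic markets, and even powers in factor markets. Some questions are not settled here. We have not proved uniqueness for even powers above four. In a general adapted market our quartic theorem needs the bound $1/400$, which we have not tried to optimize. In random markets we have not treated $-x^3/3$, or non-polynomial utility functions such as $x^-$, unless $|\theta|$ is deterministic.

\end{document}
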